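# Prescribed Isolated Singularities of Kullback Information in Mixtures of Trinomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matsuda and Watanabe used weighted blowups to compute the learning coefficient of a mixture of two trinomial distributions, and left general multinomial mixtures for future study. In this paper, we show that the general problem is already universal for three categories. Up to additional regular parameters, every proper real analytic ideal of finite colength is the ideal of the Kullback information of some trinomial mixture. The numbers of trials and components depend on the ideal. The model has no redundant component, and the true parameter is an interior point, unique up to relabeling. Consequently, the learning coefficients of trinomial mixtures take every rational value modulo one, with every multiplicity. With two categories, such a true parameter is always regular.

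## 1. Introduction

The Bayes generalization error of a singular learning machine $p(x|\omega)$ is governed by the zeros of the Kullback information

$$H(\omega)=\sum_x q(x)\log\frac{q(x)}{p(x|\omega)},$$

where $q$ is the true distribution and $\omega$ is a $d$ dimensional parameter. For a prior $\varphi$, let $-\lambda$ be the largest pole of

$$\zeta(z)=\int_{H\le 1} H(\omega)^z\varphi(\omega)\,d\omega ,$$

and let $\kappa$ be its order. The numbers $\lambda$ and $\kappa$ are the learning coefficient and its multiplicity. In Watanabe's theory [11], the leading term of the average generalization error for $N$ samples is $\lambda/N$. A regular model has $(\lambda,\kappa)=(d/2,1)$.

Binomial mixtures were studied with Newton diagrams in [13], and an upper bound for their learning coefficients is given in [3]. Matsuda and Watanabe [5] obtained $\lambda=3/2$ for two trinomial components and one true component, and proposed extending their weighted blowups to general multinomial mixtures. T. Watanabe and S. Watanabe [12] treated the same situation with $n$ categories. For a positive bounded prior they found $\lambda=(n-1)/2+\min\{1/2,(n-1)/4\}$. These values are multiples of $1/4$, and the singularities come from a redundant component. One might therefore hope that a short list of normal forms covers all multinomial mixtures.

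In this paper, we show that no such list exists, even for trinomial mixtures with the correct number of components. Up to regular parameters, every proper ideal of finite colength occurs at an identifiable true parameter (Theorem 1). The pair $(d/2-\lambda,\kappa)$ of any nonzero sum of squares of analytic functions at a zero, isolated or not, also occurs (Theorem 2). A formula for all trinomial mixtures would thus have to cover the interior singularities of every analytic model with positive probabilities on a finite sample space. The true distributions are specially constructed, and we give no bound on the numbers of trials and components.

Universality theorems go back to Mnëv [6] and Vakil [10]. The closest ones are Shitov's theorems for nonnegative factorization and tensor rank [8]. There the side length of the array grows, which corresponds to a growing number of categories. Here that number stays equal to three. Ho and Nguyen [2] found complicated singularities in skew-normal mixtures with a known number of components. Our construction borrows three ideas: special decompositions of ternary forms arise from points on plane curves [1], divisor classes on real curves can be represented by many real points [7], and, as in the classical moment problem, a nonnegative polynomial confines the support of a measure.

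## 2. Bayes Learning

In this section, we fix the model and recall the facts we need about learning coefficients. Let $\Delta$ be the closed triangle of points $P=(p_1,p_2)$ with $p_1,p_2\ge0$ and $p_1+p_2\le1$. A mixture of $l$ trinomial distributions with $m$ trials is

$$p(x|\omega)=\int_\Delta \frac{m!}{x_1!x_2!x_3!}\,p_1^{x_1}p_2^{x_2}(1-p_1-p_2)^{x_3}\,d\mu_\omega,\qquad \mu_\omega=\sum_{i=1}^l a_i\delta_{P_i},\tag{1}$$

where $x_1+x_2+x_3=m$, $a_i\ge0$, $\sum a_i=1$ and $P_i\in\Delta$. Thus $d=3l-1$. Let $q=p(\cdot|\omega^*)$.

We call $\omega^*$ **identifiable** if its weights are positive, its atoms are distinct interior points of $\Delta$, and every parameter giving $q$ is a relabeling of $\omega^*$. We assume that the prior is smooth and positive near these $l!$ points, as every Dirichlet prior is. Then $(\lambda,\kappa)$ depends only on the germ of $H$ at $\omega^*$.

Let $J$ be the ideal of analytic germs at $\omega^*$ generated by the functions $p(x|\omega)-q(x)$. We call it the ideal of the Kullback information. Write $F\asymp F'$ if each function is locally bounded by a constant multiple of the other. Since $q>0$, we have $H\asymp\sum f^2$, where $f$ runs over any finite set of generators of $J$.

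The integrands in eq.(1) form a basis of the space $V_m$ of polynomials of degree at most $m$ in two variables. Hence $J$ is generated by

$$\int F\,d\mu_\omega-\int F\,d\mu_{\omega^*}\qquad(F\in V_m).\tag{2}$$

Since $V_m$ is invariant under affine maps, we may replace $\Delta$ by any triangle.

Let $F\ge0$ be an analytic germ that vanishes at its base point but not identically. Its local pair $(\lambda,\kappa)$ is defined by $\int F^z\varphi$, where $\varphi\ge0$ is smooth, has small support, and is positive at the base point. We compare pairs by the lexicographic order of $(\lambda,-\kappa)$. The following facts are standard [4], [11].

1. The pair is unchanged by $\asymp$ and by analytic changes of coordinates. If $F\le F'$, the pair of $F$ is at most that of $F'$.

2. For a sum of functions of disjoint sets of variables, both $\lambda$ and $\kappa-1$ are additive.

3. There is a resolution map $g$. This is a proper analytic map from a manifold, an isomorphism off the zeros of $F$, such that locally, up to nonvanishing factors,
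$$F(g(u))=\prod u_i^{2k_i},\qquad \det g'(u)=\prod u_i^{h_i}.$$
Attach to the center of such a chart the minimum of $(h_i+1)/2k_i$ and the number of indices attaining it. The pair of $F$ at a zero is the least of these pairs over its preimage.

## 3. Proposed Method

We place many heavy atoms on parallel lines. To first order, their weights and positions along the lines absorb all of eq.(2), except for the polynomials that vanish doubly at those atoms. In this section, we show that the remaining polynomials can be prescribed.

Use coordinates $(X,Y)$. Let $\Lambda$ be the union of the lines $Y=0,1,\dots,k$, and let $W_m$ be the space of restrictions of $V_m$ to $\Lambda$. We write a function on $\Lambda$ as a tuple $(F_0,\dots,F_k)$ of functions of $X$.

**Compatibility.** A tuple $(T_0,\dots,T_k)$ of formal power series in $w$ is *compatible* if, for each $i$, the coefficient $[w^i]T_j$ is given by a polynomial in $j$ of degree at most $i$. Only the coefficients with $i<k$ are constrained. Multiplying all $T_j$ by one series preserves compatibility.

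By finite differences, a compatible tuple $(T_0,\dots,T_{j-1})$ remains compatible after $T_j$ is appended if and only if

$$T_j\equiv S_j \pmod{w^j},\qquad S_j=-\sum_{i<j}(-1)^{j-i}\binom ji T_i.\tag{3}$$

The coefficient of $X^{m-i}$ in an element of $V_m$ is an arbitrary polynomial in $Y$ of degree at most $i$. Therefore a tuple $(F_j)$ of polynomials of degree at most $m$ belongs to $W_m$ if and only if $(w^mF_j(1/w))$ is compatible. For $m\ge k$,

$$\dim W_m=(k+1)(m+1)-k(k+1)/2.\tag{4}$$

**Lemma 1** *Let $D\ge1$. Let $E_0^\theta$ be a $\rho$ dimensional space of even polynomials of degree at most $2D$, with a basis analytic in a parameter $\theta$ near $\theta_0$. Put*

$$k=2D+2(D+1-\rho),\qquad e_0=2D,\qquad e_j=2\lfloor (j-1)/2\rfloor\quad(1\le j\le k).$$

*There are series $U_j^\theta(w)$, with constant term $1$ and coefficients analytic near $\theta_0$, such that the space*

$$E^\theta=\{(G_0,\dots,G_k):\ \deg G_j\le e_j,\ \ (U_j^\theta\, w^{e_j}G_j(1/w))_j\text{ is compatible}\}$$

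*is mapped isomorphically onto $E_0^\theta$ by $(G_j)\mapsto G_0$. The lift $\widehat G\in E^\theta$ of an analytic family $G\in E_0^\theta$ is analytic in $\theta$. If $G$ is monic of degree $2D$, then the $j$-th entry of $\widehat G$ is monic of degree $e_j$.*

**Proof.** Write $\tilde G_j=w^{e_j}G_j(1/w)$ and $T_j=U_j\tilde G_j$.

Firstly, set $U_j=1$ for $j\le2D$, and consider only these lines. For $i\le 2D$, the coefficient $[w^i]\tilde G_j$ must be a polynomial in $j$ of degree at most $i$. The degree bounds require it to vanish at $j=1,\dots,i$ if $i$ is even, and at $j=1,\dots,i+1$ if $i$ is odd. Hence the compatible tuples are exactly

$$\tilde G_j=\sum_{i=0}^D c_i\binom{j-1}{2i}w^{2i}\qquad(0\le j\le 2D),\tag{5}$$

where $c\in\mathbf R^{D+1}$. Since $\binom{-1}{2i}=1$, the polynomial $G_0=\sum c_iX^{2D-2i}$ is an arbitrary even polynomial of degree at most $2D$. Choose linear forms $\phi_1(c),\dots,\phi_{D+1-\rho}(c)$, analytic in $\theta$, whose common kernel is $E_0^\theta$.

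Secondly, for $j>2D$ we choose $U_j$ inductively. For every $c$, we define $\tilde G_j$ to be $S_j/U_j$ truncated after degree $e_j$. Thus $S_j$ and $\tilde G_j$ are linear in $c$.

If $j$ is odd, take $U_j=1$. Since $e_j=j-1$, eq.(3) shows that $\tilde G_j$ gives the unique extension of a compatible tuple.

If $j=2D+2\nu$, take

$$1/U_j=1+\sum_{i=0}^D\gamma_iw^{j-1-2i},$$

where the $\gamma_i$ are determined by the identity of linear forms

$$[w^{j-1}]S_j+\sum_{i=0}^D\gamma_i\binom{j-1}{2i}c_i=\phi_\nu(c).\tag{6}$$

The binomial coefficients are nonzero, so the $\gamma_i$ exist and are analytic in $\theta$. Suppose that $(T_0,\dots,T_{j-1})$ is compatible. By polynomial extrapolation, $S_j$ agrees with the right side of eq.(5) through degree $2D$. The left side of eq.(6) is then $[w^{j-1}](S_j/U_j)$. Since $e_j=j-2$, eq.(3) shows that an extension exists if and only if $\phi_\nu(c)=0$. In that case it is unique and is given by $\tilde G_j$.

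This proves the isomorphism and the analyticity. The last assertion holds because compatible series have equal constant terms. ∎

**Example 1** *Let $D=1$, and let $E_0$ be spanned by $X^2-1$. Then $k=4$ and $S_4=c_0+3c_1w^2$. The choice $1/U_4=1+w/3+w^3$ imposes $c_0+c_1=0$. The lift of $X^2-1$ is*

$$(X^2-1,\ 1,\ 1,\ X^2-1,\ X^2+X/3-3).$$

Next, we realize the series $U_j$ by real atoms.

**Lemma 2** *In the situation of Lemma 1, let $\Gamma$ be a nonempty bounded open interval, and let $m=2s$ with $s$ sufficiently large. For $\theta$ near $\theta_0$, there is a tuple $Q^\theta=(Q_0^\theta,\dots,Q_k^\theta)$ with the following properties.*

*(i) $Q_j^\theta$ is monic of degree $s-e_j/2$. Its roots are simple, lie in $\Gamma$, and are analytic in $\theta$.*

*(ii) Let $Z^\theta\subset\Lambda$ be the zero set of $Q^\theta$. The $2|Z^\theta|$ functionals $F(P)$ and $\partial_XF(P)$, for $P\in Z^\theta$, are linearly independent on $W_m$. Their common kernel is $(Q^\theta)^2E^\theta$.*

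**Proof.** We choose the roots $\xi$ of $Q_j^\theta$ so that

$$\prod_\xi(1-\xi w)^2\equiv U\,U_j^\theta\pmod{w^{k+1}}\tag{7}$$

for an invertible series $U$ independent of $j$. Put $\chi(\xi)=(\xi,\xi^2,\dots,\xi^k)$, and let $\sigma_j(\theta)\in\mathbf R^k$ have $i$-th entry $-\frac i2[w^i]\log U_j^\theta$. After taking logarithms, it suffices to solve

$$\sum_\xi\chi(\xi)=\sigma+\sigma_j(\theta)\tag{8}$$

with $\sigma$ independent of $j$.

Take disjoint open subintervals $\Gamma',\Gamma''$ of $\Gamma$. By the Vandermonde determinant, the map $(\xi_1,\dots,\xi_k)\mapsto\sum\chi(\xi_i)$ is locally invertible at distinct points. Hence its image on $(\Gamma'')^k$ contains a ball, with center $\sigma''$ say.

Write $s=kM+s_0$, where $s_0$ stays bounded and $s_0-e_j/2\ge k$ for all $j$. For each $j$, choose $s_0-e_j/2$ distinct points of $\Gamma'$, and let $\sigma_j'$ be the sum of $\chi$ over them. For large $M$, the point

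$$\sigma''+(\sigma_j(\theta_0)-\sigma_j')/M$$

lies in the ball. Adding $M$ copies of a preimage of this point solves eq.(8) at $\theta_0$, with $\sigma=M\sigma''$.

Now move the points in $\Gamma''$ slightly to make them distinct. By the inverse function theorem, a small movement of $k$ of the points in $\Gamma'$ restores eq.(8). The same $k$ points solve it analytically for $\theta$ near $\theta_0$. This proves (i).

An element of the kernel in (ii) has the form $((Q_j^\theta)^2G_j)$ with $\deg G_j\le e_j$. By eq.(7), such a tuple lies in $W_m$ exactly when $(G_j)\in E^\theta$. So the kernel has dimension $\rho$. On the other hand, eq.(4) gives

$$\dim W_m-2|Z^\theta|=\sum_{j=0}^k(e_j+1-j)=2D+1-k/2=\rho .$$

Hence the functionals are independent. ∎

## 4. Application to Mixture of Trinomial Distributions

We now add light atoms that carry a given singularity. Let $\mathbf R\{\tau\}$ be the ring of convergent power series in $\tau=(\tau_1,\dots,\tau_v)$, and let $\mathfrak m$ be its maximal ideal.

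**Theorem 1** *Let $I$ be an ideal of $\mathbf R\{\tau\}$ with $\mathfrak m^K\subset I\subset\mathfrak m$ for some $K$. There are an even integer $k\ge2$ and an integer $l_0$ with the following property. For every sufficiently large $s$, the trinomial mixture with*

$$m=2s\ \text{ trials},\qquad l=(k+1)s+l_0\ \text{ components}$$

*has an identifiable parameter $\omega^*$, and analytic coordinates $(u_1,\dots,u_{d-v},\tau)$ centered at $\omega^*$, in which $J$ is generated by $u_1,\dots,u_{d-v}$ and $I$. In particular, if $f_1,\dots,f_r$ generate $I$, then*

$$H\asymp u_1^2+\dots+u_{d-v}^2+f_1(\tau)^2+\dots+f_r(\tau)^2.\tag{9}$$

Eq.(9) can therefore be achieved whenever the origin is an isolated real zero of $\sum f_\nu^2$. Indeed, the Łojasiewicz inequality bounds this sum below by a multiple of $|\tau|^{2K}$ for some $K$, so we may add $\mathfrak m^K$ to the ideal.

**Proof.** *Step 1: Choice of the configuration.* Let $\mathcal P$ be the space of polynomials in $\tau$ of degree at most $K$ without constant term. We may choose the generators $f_1,\dots,f_r$ in $\mathcal P$ so that they include all monomials of degree $K$, and so that $f_r=0$.

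Powers of linear forms span the homogeneous polynomials of each degree. So we can choose linear forms $\ell_i=\sum_{i'\le v}\ell_{ii'}\tau_{i'}$ $(1\le i\le L)$, with $\ell_i=\tau_i$ for $i\le v$, whose first $K$ powers span $\mathcal P$. Every $\psi\in\mathcal P$ can then be written as

$$\psi(\tau)=\sum_{i=1}^L\psi^{(i)}(\ell_i(\tau)),$$

where $\psi^{(i)}$ is a polynomial in one variable, of degree at most $K$ and without constant term, chosen linearly in $\psi$.

By Hermite interpolation in $X^2$, there is a unique even polynomial of degree less than $2L(K+1)$ with given Taylor expansions through order $K$ at $X=1,\dots,L$. Define such polynomials $A_i$ $(1\le i\le L)$, $B_i$ $(v<i\le L)$ and $C[\psi]$ by the following congruences modulo $t^{K+1}$, for $1\le i'\le L$:

$$A_i(i'+t)\equiv\delta_{ii'},\qquad B_i(i'+t)\equiv(\delta_{ii'}-\ell_{ii'})\,t,\qquad C[\psi](i'+t)\equiv\psi^{(i')}(t).$$

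Here $\ell_{ii'}=0$ for $i'>v$. For $\theta=(\theta_1,\dots,\theta_r)\in\mathcal P^r$, put

$$C_\nu^\theta=C[\theta_\nu]+(1+X^2)^\nu\prod_{i=1}^L(X^2-i^2)^{2K}\qquad(1\le\nu\le r).$$

The added term does not change the prescribed expansions. It gives the $C_\nu^\theta$ distinct degrees, larger than those of the $A_i$ and $B_i$. The $A_i$ and $B_i$ are independent by their expansions through order one. Hence all these polynomials are linearly independent.

Let $E_0^\theta$ be their span. Apply Lemma 1 with $2D=4KL+2r$ and $\theta_0=(f_1,\dots,f_r)$.

Since $f_r=0$, the polynomial $C_r^{\theta_0}$ is nonnegative, and its zeros in $X\ge0$ are $1,\dots,L$. It is monic of degree $2D$, so all entries of its lift are monic. Choose $X_0>L$ such that they are all positive for $X\ge X_0$, and put $\Gamma=(kX_0+1,kX_0+2)$.

Take for $\Delta$ a triangle in the half-plane $X\ge X_0Y$ whose interior contains $\overline\Gamma\times[0,k]$ and the points $(1,0),\dots,(L,0)$. This is possible because they form a compact subset of the open half-plane. Then

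$$\widehat C_r^{\theta_0}\ge0\ \text{ on }\Lambda\cap\Delta,\quad\text{with equality only at }(1,0),\dots,(L,0).\tag{10}$$

Fix $s\ge2k+1+L$ large enough for Lemma 2, and put

$$l=|Z^\theta|+L=(k+1)s-\sum_j e_j/2+L.$$

*Step 2: The equations along the lines.* For $\varepsilon>0$ and $\eta=(\alpha,\beta,b,t)$, define

$$\mu_\eta=\sum_{P\in Z^\theta}(1+\varepsilon\alpha_P)\,\delta_{P+(\varepsilon\beta_P,0)}+\varepsilon\sum_{i=1}^L\frac{1+b_i}{Q_0^\theta(i+t_i)^2}\,\delta_{(i+t_i,0)}.\tag{11}$$

The true measure will be $\mu_0$, for suitable $\theta$ and $\varepsilon$. We let the total mass vary until Step 3. For fixed $\theta$ and $\varepsilon$, the vector $\eta$ is a local coordinate system for the weights and $X$-coordinates of the $l$ atoms.

For $F\in W_m$, put

$$\Phi_F=\varepsilon^{-1}\int F\,d(\mu_\eta-\mu_0).$$

This function extends analytically to $(\eta,\theta,\varepsilon)$ near $(0,\theta_0,0)$, and it vanishes at $\eta=0$.

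By Lemma 2, $W_m$ has a basis, analytic in $\theta$, consisting of $2|Z^\theta|$ functions dual to the functionals in (ii), together with $Q^2\widehat A_i$, $Q^2\widehat B_i$ and $Q^2\widehat C_\nu$. At $\varepsilon=0$, the corresponding functions $\Phi_F$ are

$$\alpha_P+(\text{a function of }b,t,\theta),\qquad \beta_P+(\text{a function of }b,t,\theta),\tag{12}$$

$$b_i+O(|t|^{K+1})\qquad(1\le i\le L),\tag{13}$$

$$(1+b_i)t_i-\sum_{i'\le v}\ell_{ii'}(1+b_{i'})t_{i'}+O(|t|^{K+1})\qquad(v<i\le L),\tag{14}$$

$$\sum_{i=1}^L(1+b_i)\,\theta_\nu^{(i)}(t_i)+O(|t|^{K+1})\qquad(1\le\nu\le r).\tag{15}$$

At $\eta=0$, the Jacobian matrix of (12)–(14) with respect to $(\alpha,\beta,b,t_{v+1},\dots,t_L)$ is triangular with unit diagonal. We apply the implicit function theorem with $(\theta,\varepsilon)$ as parameters. On a neighborhood $\mathcal U$ of $\eta=0$, independent of $(\theta,\varepsilon)$ near $(\theta_0,0)$, the common zeros of the first three groups form an analytic graph over $\tau=(t_1,\dots,t_v)$. This graph passes through $\eta=0$.

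Restricting the fourth group to the graph gives analytic functions $\Psi_\nu(\tau;\theta,\varepsilon)$ that vanish at $\tau=0$. At $\varepsilon=0$, the graph satisfies $b_i=O(|\tau|^{K+1})$ and $t_i=\ell_i(\tau)+O(|\tau|^{K+1})$. Therefore

$$\Psi_\nu(\tau;\theta,0)=\theta_\nu(\tau)+O(|\tau|^{K+1}).$$

Thus the map sending $\theta\in\mathcal P^r$ to the Taylor polynomials of order $K$ of $(\Psi_\nu)$ is the identity at $\varepsilon=0$. A second application of the implicit function theorem gives an analytic curve $\theta(\varepsilon)$, with $\theta(0)=\theta_0$, such that

$$\Psi_\nu(\tau;\theta(\varepsilon),\varepsilon)=f_\nu(\tau)+O(|\tau|^{K+1}),\tag{16}$$

uniformly for small $\varepsilon$. From now on $\theta=\theta(\varepsilon)$.

Eq.(16) has two consequences. Since $\mathfrak m^{K+1}\subset\mathfrak mI$, Nakayama's lemma shows that the $\Psi_\nu$ generate $I$. Since the $f_\nu$ include all monomials of degree $K$, we can shrink $\mathcal U$, independently of small $\varepsilon$, so that

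$$\eta=0\ \text{ is the only common zero of the }\Phi_F\text{ in }\mathcal U.\tag{17}$$

*Step 3: The ideal $J$.* Fix a small $\varepsilon>0$. Now allow the $i$-th atom to move also by $y_i$ in the $Y$ direction. Put $\Pi(Y)=\prod_{j=0}^k(Y-j)$.

Each line carries at most $s+L$ atoms of $\mu_0$. So for each atom there is a polynomial of degree at most $k+s+L$ that equals $1$ there and $0$ at the other atoms. Its product with $\Pi$ lies in $V_m$. The $l$ generators (2) given by these products form the vector $(y_i)$ multiplied by an analytic matrix. At the true parameter this matrix is diagonal and invertible. Hence every $y_i$ lies in the ideal generated by (2).

The $y_i$, the first three groups of functions $\Phi_F$, and $\tau$ are coordinates on the $3l$ dimensional space of unnormalized parameters. Denote them by $(u,\tau)$. By Step 2, the ideal generated by (2) is $(u)+I$.

The deviation of the total mass from its true value belongs to this ideal. Its differential involves $d\alpha$, so it is not a combination of the $d\tau_i$. It can therefore replace one of the coordinates $u_i$. The new ideal $(u)+I$ is contained in the old one and has the same finite colength, so the two are equal. Setting this coordinate to zero and normalizing the mass gives the asserted form of $J$.

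*Step 4: Identifiability.* It remains to exclude other true parameters. Suppose that, along a sequence $\varepsilon\to0$, there are nonnegative measures $\mu'\neq\mu_0$ on $\Delta$ with at most $l$ atoms and the same integrals on $V_m$ as $\mu_0$. Since $\Pi^2\in V_m$, each $\mu'$ is supported on $\Lambda$.

Put $\tilde\mu=\varepsilon^{-1}(Q^\theta)^2\mu'$. Comparison with eq.(11) at $\eta=0$ gives

$$\int\widehat A_i\,d\tilde\mu=1,\qquad\int\widehat C_r\,d\tilde\mu=0.\tag{18}$$

By eq.(10), for a small $\delta>0$ the function $\widehat C_r+\delta\sum_i\widehat A_i$ at $\theta_0$ is positive on the compact set $\Lambda\cap\Delta$. It has a uniform positive lower bound for $\theta$ near $\theta_0$. Hence the masses of $\tilde\mu$ are bounded. By eqs.(10) and (18), every weak limit is supported on the points $(i,0)$ and gives each of them mass one. Thus

$$\tilde\mu\to\sum_{i=1}^L\delta_{(i,0)}.$$

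The masses of $\mu'$ are also bounded, and $\int (Q^\theta)^2d\mu'\to0$. Every weak limit of $\mu'$ is therefore supported on $Z^{\theta_0}$. It has the same integrals on $W_m$ as $\sum_{P\in Z^{\theta_0}}\delta_P$, so Lemma 2(ii) gives

$$\mu'\to\sum_{P\in Z^{\theta_0}}\delta_P .$$

Take small disjoint neighborhoods of the $l$ points in these two limits. Eventually each contains an atom of $\mu'$. Since there are at most $l$ atoms, each contains exactly one, and there are no others. It follows that $\mu'=\mu_\eta$ with $(\varepsilon\alpha,\varepsilon\beta,b,t)\to0$.

Finally, integrate the $2|Z^\theta|$ dual functions against $\mu_\eta-\mu_0$. Taylor's formula gives, uniformly in $\varepsilon$,

$$\varepsilon(\alpha,\beta)+O(\varepsilon^2|(\alpha,\beta)|^2)=O(\varepsilon|(b,t)|).$$

Since $\varepsilon(\alpha,\beta)\to0$, the quadratic term can be absorbed, and $|(\alpha,\beta)|=O(|(b,t)|)\to0$. Hence $\eta\in\mathcal U$ eventually, and eq.(17) gives $\mu'=\mu_0$. This is a contradiction. So the normalization of $\mu_0$ is identifiable for all small $\varepsilon>0$. ∎

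**Example 2** *For $I=(\tau^K)$ we obtain an identifiable trinomial mixture with*

$$H\asymp u_1^2+\dots+u_{d-1}^2+\tau^{2K},\qquad\lambda=\frac{d-1}2+\frac1{2K}.$$

*There are parameters at distance of order $N^{-1/(2K)}$ from $\omega^*$ for which $NH$ stays bounded. They cannot be consistently distinguished from $\omega^*$ with $N$ samples, although the number of components is known.*

For the learning coefficient and its multiplicity, the restriction to isolated zeros can be removed.

**Theorem 2** *Let $f_1,\dots,f_r\in\mathfrak m\subset\mathbf R\{\tau_1,\dots,\tau_v\}$ be not all zero, and let $(\lambda_0,\kappa_0)$ be the pair of $F=\sum f_\nu^2$ at the origin. There is a trinomial mixture with an identifiable true parameter such that*

$$\frac d2-\lambda=\frac v2-\lambda_0,\qquad\kappa=\kappa_0 .$$

**Proof.** Let $g$ be a resolution map of $F$. By properness, we may shrink the domain of $F$ so that no point has a smaller pair than the origin. Choose a chart in which exactly $u_1,\dots,u_{\kappa_0}$ attain the ratio $\lambda_0$. Let $S$ be the set $u_1=\dots=u_{\kappa_0}=0$ with the other coordinate hyperplanes removed, and let $c<v$ be the maximal rank of $g|_S$. After shrinking $S$, there is a linear projection $\pi:\mathbf R^v\to\mathbf R^c$ such that $\pi\circ g|_S$ is a submersion.

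Cover the resolution by countably many normal crossing charts. By Sard's theorem, there is $u^\circ\in S$ such that $\pi(g(u^\circ))$ is a regular value of $\pi\circ g$ on each chart and on each of its coordinate subspaces. Put $\tau^\circ=g(u^\circ)$, and let $\mathcal A$ be the fiber of $\pi$ through $\tau^\circ$.

At each point of $g^{-1}(\mathcal A)$, the vanishing $u_i$ and the components of $\pi\circ g$ can be completed to a coordinate system. Hence $g$ restricts to a resolution map of $F|_{\mathcal A}$ with the same exponents. In particular, $F|_{\mathcal A}$ has the pair $(\lambda_0,\kappa_0)$ at $\tau^\circ$.

The maps $g|_S$ and $\pi\circ g|_S$ have the same rank, so $g$ is constant on $S\cap g^{-1}(\mathcal A)$ near $u^\circ$. Therefore, on $g^{-1}(\mathcal A)$ near $u^\circ$,

$$|g(u)-\tau^\circ|=O\Big(\max_{i\le\kappa_0}|u_i|\Big).$$

Put $K=2(k_1+\dots+k_{\kappa_0})$ and $F'=F|_{\mathcal A}+|\tau-\tau^\circ|^{2K}$. Consider the region $u_i=e^{-y_i}$ $(i\le\kappa_0)$, where the $y_i$ are large and $\max y_i\le2\min y_i$. There $F'\circ g\asymp\prod_{i\le\kappa_0} u_i^{2k_i}$. For real $z\downarrow-\lambda_0$, this region contributes to the zeta function of $F'$ at least a positive multiple of

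$$\int\exp\Big(-(z+\lambda_0)\sum_{i\le\kappa_0}2k_iy_i\Big)dy\ \asymp\ (z+\lambda_0)^{-\kappa_0}.$$

Together with $F'\ge F|_{\mathcal A}$, this shows that $F'$ also has the pair $(\lambda_0,\kappa_0)$ at $\tau^\circ$.

Take affine coordinates on $\mathcal A$ centered at $\tau^\circ$. Let $I$ be generated by the $f_\nu|_{\mathcal A}$, the monomials of degree $K$ in these coordinates, and the squares of $2c$ new variables. It is an ideal of finite colength in $v+c$ variables. The sum of squares of its generators has the pair $(\lambda_0+c/2,\kappa_0)$. Theorem 1 now gives $\kappa=\kappa_0$ and

$$\lambda=\frac{d-v-c}2+\lambda_0+\frac c2=\frac{d-v}2+\lambda_0.\qquad∎$$

**Corollary 1** *For every rational number $\alpha\in[0,1)$ and every integer $\kappa\ge1$, there is a trinomial mixture with an identifiable true parameter whose learning coefficient has fractional part $\alpha$ and multiplicity $\kappa$.*

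**Proof.** Write $\alpha+1=a/(2b)$ with positive integers $a$ and $b$. The function

$$F=\tau_1^{2b}+\dots+\tau_a^{2b}+(\tau_{a+1}\cdots\tau_{a+\kappa})^2$$

has the pair $(\alpha+3/2,\kappa)$. The proof of Theorem 2 applies Theorem 1 to a fixed ideal. It gives multiplicity $\kappa$ and $\lambda\equiv\alpha\pmod{1/2}$ for every large $s$. Increasing $s$ by one increases $d$ by the odd number $3(k+1)$. Hence one of two consecutive values of $s$ gives $\lambda\equiv\alpha\pmod1$. ∎

In these examples, any resolution of $H$, by weighted blowups or otherwise, has a point at which $\kappa$ local divisors meet, each with vanishing order divisible by the denominator of $\alpha$. Neither number is bounded over trinomial mixtures.

Finally, three is the least number of categories for which these results can hold. The following is a form of the classical identifiability condition for binomial mixtures [9].

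**Proposition 1** *At an identifiable parameter of a binomial mixture, $H\asymp|\omega-\omega^*|^2$. Hence $(\lambda,\kappa)=(d/2,1)$.*

**Proof.** Consider the moments of degrees $0,\dots,m$ as functions of the $l$ unnormalized weights and the $l$ atoms. By Hermite interpolation, their Jacobian matrix at $\omega^*$ has rank $\min\{m+1,2l\}$. If $m+1<2l$, the true parameters near $\omega^*$ form a manifold of positive dimension, contrary to identifiability. So the Jacobian matrix is injective, and the claim follows from the one-variable form of eq.(2). ∎

## 5. Conclusion

We constructed identifiable trinomial mixtures whose Kullback information has any prescribed proper ideal of finite colength, up to regular parameters. Their learning coefficients have arbitrary rational fractional part and arbitrary multiplicity. An extension of [5] to all true distributions must therefore deal with arbitrary isolated singularities of this kind, already for three categories. Two questions remain open: how many trials and components a given singularity requires, and whether ideals of infinite colength can always be realized exactly.
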